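# Rigidity of Condition C and hidden convexity in vector variational-like inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Vector variational-like inequalities are commonly related to vector optimization through a kernel $\eta$ that satisfies Condition C of Mohan and Neogy. We determine, in several general settings, how much nonconvexity this condition permits. On a contractible open subset of $R^n$, a continuous kernel satisfying Condition C equals $x-y$ as soon as one preinvex objective has a nonempty compact solution set. On a whole Banach space, a continuous objective with bounded level sets that is preinvex for a skew kernel satisfying Condition C is convex, with no regularity assumed of the kernel. For skew $C^1$ kernels satisfying Condition C on a connected open subset of a Banach space, we find all continuous preinvex objectives: they are convex functions composed with a nonlinear shear. For such kernels and locally Lipschitz invex objectives in Asplund spaces, the shear turns the Minty and Stampacchia vector variational-like inequalities into ordinary ones. An example in $R^7$ shows that this normal form fails for merely continuous skew kernels.

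**Keywords** Condition C · Invexity · Vector variational-like inequality · Vector optimization problem · Hidden convexity · Brouwer degree

## 1 Introduction

Vector variational inequalities go back to Giannessi [6], who later showed that an inequality of Minty type characterizes the efficient solutions of a differentiable convex problem [7]. Variational-like inequalities are meant to carry this theory over to nonconvex problems. The difference $x-y$ is replaced by a kernel $\eta(x,y)$, and convexity is replaced by the invexity of Hanson [8]. With an unrestricted kernel the class of objectives is very large, since a differentiable function is invex exactly when its stationary points are global minimizers [2]. Arguments of Minty type, however, move along segments, and so they usually assume Condition C of Mohan and Neogy [9].

Yang and Yang [13] developed this approach for differentiable objectives, and Al-Homidan and Ansari [1] for Clarke subdifferentials. Chen and Huang [3] treated limiting subdifferentials in Asplund spaces, using a skew kernel that satisfies Condition C. They removed an additional hypothesis of [1] by deducing from Condition C that $\eta$ is the ordinary difference on each segment $[y,y+\eta(x,y)]$; see also [14,15]. This observation is our starting point. If the kernel is trivial on so many segments, which nonconvex problems does the theory contain?

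Zălinescu [16] pointed out that several published examples for Condition C are incorrect, and repaired them with a discontinuous kernel. Craven [4] obtained invex functions from convex ones by a change of variables. Nishioka [11] recently characterized pseudoconvexity by the form of the kernel and proposed classifying invex functions through their kernels. The consequences of Condition C known to us concern one segment at a time, and we know of no earlier global description of the objectives it admits.

In this paper we prove the following for kernels satisfying Condition C.

1. If $S\subseteq R^n$ is open and contractible, $\eta$ is continuous, and one preinvex problem on $S$ has a nonempty compact solution set, then $S$ is convex and $\eta(x,y)=x-y$ (Theorem 3.1 and Corollary 3.1). Skewness is not needed. In particular, a function with a unique minimizer that is preinvex for such a kernel is convex.
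2. If $\eta$ is a skew kernel on a whole Banach space, every continuous preinvex objective with bounded level sets is convex (Theorem 3.2). The kernel may be discontinuous.
3. If $\eta$ is skew and $C^1$ on a connected open subset of a Banach space, every continuous preinvex objective is a convex function composed with a shear (Theorem 4.1). No boundedness is needed. On the whole space, the objectives that occur are exactly
$$f(u+v)=g(v+h(u)),\qquad u\in U,\ v\in V,$$
where $X=U\oplus V$, $g$ has continuous convex components and $h:U\to V$ is $C^1$. For locally Lipschitz invex objectives in Asplund spaces, the four inequalities of [3] then become the ordinary vector variational inequalities of $g$ (Theorem 4.2).

We also give examples showing that continuity and contractibility cannot be omitted from the first result, and that skewness and differentiability cannot be omitted from the third.

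## 2 Preliminary results

Let $X$ be a real Banach space and $S\subseteq X$ a nonempty open set. The notation $C^1$ means continuously Fréchet differentiable. Inequalities between vectors of $R^l$ are understood componentwise.

**Definition 2.1** A *kernel* on $S$ is a mapping $\eta:S\times S\to X$ such that $y+\lambda\eta(x,y)\in S$ for all $x,y\in S$ and $\lambda\in[0,1]$. It is *skew* if $\eta(x,y)=-\eta(y,x)$ for all $x,y$. It satisfies *Condition C* [9] if, for all $x,y\in S$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\tag{2.1}$$
$$\eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).\tag{2.2}$$

**Definition 2.2** A function $g:S\to R$ is *preinvex* for $\eta$ if
$$g(y+\lambda\eta(x,y))\le\lambda g(x)+(1-\lambda)g(y)\qquad(x,y\in S,\ \lambda\in[0,1]).$$
It satisfies *Condition A* [14] if this holds for $\lambda=1$. A mapping into $R^l$ has one of these properties, or is convex, if each of its components does.

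Suppose that $X$ is Asplund and $g$ is locally Lipschitz. The limiting subdifferential $\partial g(y)$ consists of the weak\* limits of sequences of Fréchet subgradients taken at points tending to $y$. It is nonempty, and for convex $g$ it is the subdifferential of convex analysis [10].

**Definition 2.3** Such a function $g$ is *invex* for $\eta$ if $\langle\xi,\eta(x,y)\rangle\le g(x)-g(y)$ for all $x,y\in S$ and $\xi\in\partial g(y)$.

Given a kernel, we write
$$p_x(y)=y+\eta(x,y),\qquad Z(x)=\{z\in S:\eta(x,z)=0\},\qquad K(y)=\{\eta(x,y):x\in S\}.$$
The next lemma restates Condition C in these terms. Part (ii) contains an identity from [15].

**Lemma 2.1** *Let $\eta$ satisfy Condition C.*

(i) *We have $x\in Z(x)$. The mapping $p_x$ sends $S$ onto $Z(x)$, fixes each point of $Z(x)$, and is constant on each segment $[y,p_x(y)]$.*

(ii) *If $y,y+v\in S$, then*
$$v\in K(y)\iff\eta(y,y+v)=-v\iff\eta(y+v,y)=v.$$
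*If $v\in K(y)$, then $-v\in K(y+v)$ and $\lambda v\in K(y)$ for $\lambda\in[0,1]$.*

(iii) *If $g$ satisfies Condition A, then $g\le g(x)$ on $Z(x)$. If $\eta$ is also skew, then $g=g(x)$ on $Z(x)$.*

*Proof* (i) Taking $\lambda=0$ in (2.1) gives $\eta(y,y)=0$. By (2.2), $p_x(y+\lambda\eta(x,y))=p_x(y)$, and the case $\lambda=1$ shows that $p_x(y)\in Z(x)$. Points of $Z(x)$ are fixed by definition.

(ii) If $v\in K(y)$, then (2.1) gives $\eta(y,y+\lambda v)=-\lambda v$ for $\lambda\in[0,1]$. If $\eta(y,y+v)=-v$, then (2.1) for the pair $(y,y+v)$ and $\lambda=1$ gives $\eta(y+v,y)=v$. This last equality implies $v\in K(y)$. All the assertions follow.

(iii) If $z\in Z(x)$, then $g(z)=g(z+\eta(x,z))\le g(x)$. For a skew kernel we also have $x\in Z(z)$. □

The following argument is that of Mohan and Neogy [9].

**Lemma 2.2** *Let $X$ be Asplund and let $\eta$ satisfy Condition C. Every locally Lipschitz invex function $g$ is preinvex, and hence satisfies Condition A.*

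*Proof* Put $v=\eta(x,y)$ and $w=y+\lambda v$, and choose $\xi\in\partial g(w)$. By invexity and Condition C,
$$g(x)\ge g(w)+(1-\lambda)\langle\xi,v\rangle,\qquad g(y)\ge g(w)-\lambda\langle\xi,v\rangle.$$
Multiply these inequalities by $\lambda$ and $1-\lambda$, respectively, and add. □

Condition C allows a segment to be shortened. We next show that, under mild regularity, it can also be prolonged. The fixed point argument is borrowed from approximation theory, where it shows that boundedly compact Chebyshev sets are suns (see [12]).

**Lemma 2.3** *Let $\eta$ satisfy Condition C and let $p=p_x$. Assume that $p$ is locally Lipschitz, or that $\dim X<\infty$ and $p$ is continuous. If $p(z+v)=z$, $T\ge0$ and $[z,z+Tv]\subseteq S$, then $p(z+Tv)=z$.*

*Proof* By Lemma 2.1(i) we may assume that $T>1$. Let $t_0$ be the largest $t\in[1,T]$ with $p(z+tv)=z$, and suppose that $t_0<T$. Put $y=z+t_0v$. Choose a closed ball $B\subseteq S$ centered at $y$ on which $p$ is bounded and, in the first case, Lipschitz.

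For all small $\varepsilon>0$, the mapping $w\mapsto y+\varepsilon(y-p(w))$ sends $B$ into $B$. It has a fixed point $w$, by the contraction principle in the first case and by Brouwer's theorem in the second. Then
$$y=\frac{w+\varepsilon p(w)}{1+\varepsilon}\in[w,p(w)],$$
so $p(w)=p(y)=z$. Hence $w=z+(1+\varepsilon)t_0v$, which contradicts the choice of $t_0$ when $\varepsilon$ is small. □

For $f=(f_1,\dots,f_l):S\to R^l$ we consider the problem
$$\text{(VOP)}\qquad\text{Minimize } f(x)\quad\text{subject to}\quad x\in S.$$
A point $\bar x\in S$ is an *efficient* solution if $f(y)-f(\bar x)\notin-R^l_+\setminus\{0\}$ for all $y\in S$. It is a *weak efficient* solution if $f(y)-f(\bar x)\notin-\operatorname{int}R^l_+$ for all $y\in S$. We call $\{y\in S:f(y)=f(x)\}$ a *level set* of $f$, and
$$L(x)=\{y\in S:f(y)\le f(x)\}$$
a *section* of $f$. If $\bar x$ is an efficient or a weak efficient solution, then so is every point of $L(\bar x)$.

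For $X$ Asplund and $f$ locally Lipschitz, the inequalities of [3] involve the relation
$$(\langle\xi_1,\eta(y,\bar x)\rangle,\dots,\langle\xi_l,\eta(y,\bar x)\rangle)\notin-R^l_+\setminus\{0\}.\tag{2.3}$$

(MVVLIP) Find $\bar x\in S$ such that (2.3) holds for every $y\in S$ and every choice of $\xi_i\in\partial f_i(y)$.

(SVVLIP) Find $\bar x\in S$ such that, for every $y\in S$, (2.3) holds for some choice of $\xi_i\in\partial f_i(\bar x)$.

The weak problems (WMVVLIP) and (WSVVLIP) have $-\operatorname{int}R^l_+$ on the right of (2.3). When $\eta(y,x)=y-x$, these four problems are the ordinary vector variational inequalities.

## 3 Rigidity of Condition C

In this section we show that compactness or boundedness assumptions on the objective force convexity. We begin with continuous kernels, which need not be skew.

**Theorem 3.1** *Let $S\subseteq R^n$ be open and contractible, and let $\eta$ be a continuous kernel on $S$ satisfying Condition C. If $Z(x_0)$ is compact for one point $x_0\in S$, then $S$ is convex and*
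$$\eta(x,y)=x-y\qquad\text{for all }x,y\in S.$$
*In particular, this conclusion holds if some $f:S\to R^l$ satisfies Condition A and has a section contained in a compact subset of $S$.*

*Proof* The last assertion follows from the first, since $Z(x_0)$ is closed in $S$ and $Z(x_0)\subseteq L(x_0)$ by Lemma 2.1(iii).

For $y\in S$, put $\Sigma(y)=\{v/\|v\|:v\in K(y),\ v\ne0\}$. By Lemma 2.1(ii), $v\in K(y)$ means that $p_y(y+v)=y$. Lemma 2.3 therefore shows that, whenever the closed ball of center $y$ and radius $r$ lies in $S$,
$$\eta(y+rc,y)=rc\quad\text{and}\quad\eta(y,y+rc)=-rc\qquad\text{for all }c\in\Sigma(y).\tag{3.1}$$
Fix $a\in S$. We will prove that $\Sigma(a)$ is the whole unit sphere.

*Step 1: a mapping of nonzero degree.* Choose a continuous $H:S\times[0,1]\to S$ with $H(y,0)=y$ and $H(y,1)=a$. Let $\Omega$ be a bounded open set with
$$H(Z(x_0)\times[0,1])\subseteq\Omega\subseteq\overline\Omega\subseteq S.$$
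For a continuous $u:\partial\Omega\to R^n\setminus\{0\}$, let $d(u)$ be the Brouwer degree at $0$ of a continuous extension of $u$ to $\overline\Omega$. This integer does not depend on the extension, is invariant under homotopies avoiding $0$, and vanishes for constant $u$ (see [5, Chap. 1]).

The homotopy $y-H(p_{x_0}(y),t)$ does not vanish on $\partial\Omega$, because its second term lies in $\Omega$. It joins $-\eta(x_0,y)$ to $y-a$, and $a\in\Omega$. Thus $u_0(y)=\eta(x_0,y)/\|\eta(x_0,y)\|$ is defined on $\partial\Omega$ and satisfies
$$d(u_0)=(-1)^n,\qquad u_0(y)\in\Sigma(y).$$

*Step 2: transport to the point $a$.* Let $T=H(\partial\Omega\times[0,1])$. Choose $r>0$ such that the closed $r$-neighborhood $T'$ of $T$ lies in $S$. By uniform continuity on compact sets, there is a partition $0=t_0<\dots<t_m=1$ such that
$$\|\eta(w,H(y,t_{j+1}))-\eta(w,H(y,t_j))\|<r\qquad(w\in T',\ y\in\partial\Omega,\ 0\le j<m).\tag{3.2}$$
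Suppose that $u_j$ is continuous on $\partial\Omega$ and that $u_j(y)\in\Sigma(H(y,t_j))$. Define
$$v_j(y)=\eta\big(H(y,t_j)+ru_j(y),\,H(y,t_{j+1})\big).$$
By (3.1) and (3.2), $\|v_j(y)-ru_j(y)\|<r$. Hence the segment from $ru_j(y)$ to $v_j(y)$ avoids $0$. It follows that $u_{j+1}=v_j/\|v_j\|$ is continuous, that $d(u_{j+1})=d(u_j)$, and that $u_{j+1}(y)\in\Sigma(H(y,t_{j+1}))$.

After $m$ steps we obtain $u_m:\partial\Omega\to\Sigma(a)$ with $d(u_m)\ne0$. If a unit vector $c$ were missing from $\Sigma(a)$, then $(1-t)u_m-tc$ would be a homotopy avoiding $0$ from $u_m$ to a constant. So $\Sigma(a)$ is the unit sphere.

*Step 3: conclusion.* By (3.1), $\eta(a,y)=a-y$ for all $y$ near $a$. Thus $a$ is isolated in $Z(a)$. The set $Z(a)=p_a(S)$ is connected, so $Z(a)=\{a\}$. This says that $\eta(a,y)=a-y$ for all $y\in S$. Since $a$ was arbitrary, the formula for $\eta$ follows, and $S$ is convex by Definition 2.1. □

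**Remark 3.1** (i) The objective enters Theorem 3.1 only through Condition A. The theorem therefore applies to pseudoinvex and prequasiinvex objectives satisfying that condition, and reduces them to pseudoconvex and quasiconvex ones.

(ii) Constraints $g_j\le0$ that satisfy Condition A for the same kernel are covered by appending the functions $\max\{g_j,0\}$ to $f$. Thus, for $S$ and $\eta$ as in the theorem, a nonempty compact feasible set already forces $\eta(x,y)=x-y$.

When the kernel is defined on the whole space, its behavior at infinity can replace the degree argument. This works in any dimension.

**Theorem 3.2** *Let $\eta$ be a kernel on a Banach space $X$ satisfying Condition C, and let $f:X\to R^l$ satisfy Condition A.*

(i) *If $\eta$ is skew and the level sets of $f$ are bounded, then every continuous function that is preinvex for $\eta$ is convex. If $\eta$ is also continuous in its first variable, then $\eta(x,y)=x-y$.*

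(ii) *If $\eta$ is uniformly continuous and one section of $f$ is bounded, then $\eta(x,y)=x-y$.*

*Proof* Fix $y\in X$. We claim that in both cases
$$\sup_{w\in X}\|\eta(w,y)-w\|<\infty.\tag{3.3}$$
In case (i), $w-\eta(w,y)=p_y(w)\in Z(y)$, and $Z(y)$ is bounded by Lemma 2.1(iii).

In case (ii), let $L(x_0)$ be bounded and put $z=p_{x_0}(w)\in L(x_0)$. Since $z-w\in K(w)$, Lemma 2.1(ii) gives $\eta(w,z)=w-z$. Uniform continuity, applied along a subdivision of $[y,z]$, gives a constant $C$ independent of $w$ with
$$\|\eta(w,y)-\eta(w,z)\|\le C(1+\|y-z\|).$$
As $z$ stays in a bounded set, (3.3) follows.

Now let $v\in X$ and put $v_k=\eta(y+kv,y)/k$ for $k=1,2,\dots$. Then $v_k\to v$ by (3.3). By Lemma 2.1(ii), $v_k\in K(y)$ and $\eta(y+v_k,y)=v_k$. If $g$ is continuous and preinvex, then
$$g(y+\lambda v_k)\le\lambda g(y+v_k)+(1-\lambda)g(y),$$
and letting $k\to\infty$ shows that $g$ is convex. If $\eta$ is continuous in its first variable, the same limit gives $\eta(y+v,y)=v$. □

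For a preinvex objective, the boundedness in (i) can be checked on a single set.

**Lemma 3.1** *Let $f:X\to R^l$ be continuous and preinvex for a kernel on $X$. All sections of $f$ are bounded if either*

(a) *for some $c\in R^l$, the set $\{x:f_i(x)<c_i\text{ for all }i\}$ is nonempty and bounded; or*

(b) *$\dim X<\infty$ and one section $L(x_0)$ is bounded.*

*Proof* (a) The function $\psi=\max_i(f_i-c_i)$ is preinvex. Let $\psi(x_0)<0$, and suppose that $\|x\|\le r$ whenever $\psi(x)<0$. Given $m>0$, choose $\lambda\in(0,1)$ with $\lambda\psi(x_0)+(1-\lambda)m<0$. If $\psi(y)\le m$, then $\psi$ is negative at $z=p_{x_0}(y)$ and at $(1-\lambda)y+\lambda z$. Hence $\|y\|\le2r/(1-\lambda)$. Each section lies in some set $\{\psi\le m\}$.

(b) Put $\psi=\max_i(f_i-f_i(x_0))$, and let $L(x_0)=\{\psi\le0\}$ lie in the open ball of radius $r$ about $0$. The minimum $\delta$ of $\psi$ on the sphere of radius $r$ is positive. If $\|y\|\ge r$, the segment $[y,p_{x_0}(y)]$ meets this sphere. Preinvexity then gives $\delta\le(1-\lambda)\psi(y)$ for some $\lambda\in[0,1]$, so $\psi(y)\ge\delta$. Thus (a) holds with $c_i=f_i(x_0)+\delta$. □

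**Corollary 3.1** *Let $\eta$ be a kernel satisfying Condition C on an open set $S\subseteq R^n$. Let $f:S\to R^l$ be continuous and preinvex, for example with locally Lipschitz invex components. Let $E$ be the set of efficient solutions, or the set of weak efficient solutions, of (VOP). Then $S$ and $f$ are convex in each of the following cases:*

(a) *$\eta$ is continuous, $S$ is contractible, and $E$ is nonempty and contained in a compact subset of $S$;*

(b) *$\eta$ is continuous, $S$ is connected, and $E$ has an isolated point;*

(c) *$\eta$ is skew, $S=R^n$, and $E$ is nonempty and bounded.*

*In cases (a) and (b), moreover, $\eta(x,y)=x-y$, and the continuity of $f$ is not needed.*

*Proof* If $x_0\in E$, then $Z(x_0)\subseteq L(x_0)\subseteq E$. So (a) follows from Theorem 3.1, and (c) follows from Lemma 3.1 and Theorem 3.2.

In case (b), take $x_0$ isolated in $E$. The connected set $Z(x_0)=p_{x_0}(S)$ then equals $\{x_0\}$. Hence $[y,x_0]\subseteq S$ for every $y\in S$. Thus $S$ is contractible and Theorem 3.1 applies. □

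**Remark 3.2** Theorems 3.1, 4.1 and 4.2 of [3] assume a skew kernel satisfying Condition C. By Lemma 2.2 and Theorem 3.2, every problem with $S=X$ and bounded level sets to which they apply is convex.

For a function with a unique minimizer we can also say exactly what Condition C alone permits.

**Theorem 3.3** *Let $g:R^n\to R$ be continuous, with $0$ as its only global minimizer. Then $g$ is preinvex for some kernel satisfying Condition C if and only if it is convex on every ray issuing from $0$. The kernel can be chosen continuous if and only if $g$ is convex, and it can be chosen skew if and only if $g$ is convex.*

*Proof* Suppose that $g$ is preinvex for such a kernel. Then $Z(0)=\{0\}$, so $\eta(0,y)=-y$. By Lemma 2.1(ii), $\eta(ty,y)=ty-y$ for all $y$ and all $t\in[0,1]$. Hence $g$ is convex on each ray.

Conversely, suppose that $g$ is convex on each ray. Then it increases strictly to $+\infty$ along each of them. For $y\ne0$, let $r(x,y)$ be the unique point of $R_+y$ at which $g$ takes the value $g(x)$. Put $r(x,0)=x$ and $\eta(x,y)=r(x,y)-y$. The points $y$ and $r(x,y)$ lie on a common ray, so $g$ is preinvex.

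On each closed ray $\eta$ is the ordinary difference. This proves (2.1), and it proves (2.2) when $x=0$ or $y=0$. If $x$ and $y$ are nonzero, then $[y,r(x,y)]$ lies in the open ray through $y$. There $r(x,\cdot)$ is constant, which proves (2.2).

The last assertions follow from Corollary 3.1, since a convex function admits the kernel $x-y$. □

**Example 3.1** The polynomial $g(x)=x_1^4-x_1^2x_2^2+x_2^4$ has the unique minimizer $0$. It is not convex, since its second derivative in $x_2$ at $(1,0)$ is $-2$. The preceding proof gives the kernel
$$\eta(x,y)=\Big(\big(g(x)/g(y)\big)^{1/4}-1\Big)y\quad(y\ne0),\qquad\eta(x,0)=x.$$
It is continuous in $x$, and jointly continuous wherever $y\ne0$. So discontinuity at a single value of $y$ can destroy the conclusion of Theorem 3.1.

**Example 3.2** On $S=R^2\setminus\{0\}$ with the Euclidean norm, the smooth kernel $\eta(x,y)=(\|x\|/\|y\|-1)y$ satisfies Condition C. The function $(\|x\|-1)^2$ is preinvex for it, and its minimizers form the unit circle. So contractibility cannot be omitted from Theorem 3.1.

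## 4 Skew kernels and vector variational-like inequalities

In this section we drop all boundedness assumptions. Nonconvex objectives now occur, for instance $(v-u^2)^2$ on $R^2$. They arise from the following construction.

**Definition 4.1** A *shear* of $S$ onto a convex set $M\subseteq S$ is a $C^1$ mapping $\rho:S\to X$ with image $M$ that fixes each point of $M$ and satisfies
$$y+k-\rho(y)\in S\quad\text{and}\quad\rho(y+k-\rho(y))=k\qquad(y\in S,\ k\in M).$$

Thus $S$ is a disjoint union of translates of $M$, and $\rho$ moves each of them back onto $M$. Taking $k=(1-\lambda)\rho(y)+\lambda\rho(x)$ gives
$$\rho\big(y+\lambda(\rho(x)-\rho(y))\big)=(1-\lambda)\rho(y)+\lambda\rho(x).\tag{4.1}$$
Consequently $\rho(x)-\rho(y)$ is a skew $C^1$ kernel satisfying Condition C, and $g\circ\rho$ is preinvex for it whenever $g$ is convex on $M$.

Not every skew $C^1$ kernel satisfying Condition C has this form (Example 4.1). We will show that, on a connected set, all the continuous preinvex objectives nevertheless do.

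**Lemma 4.1** *Let $S$ be connected, and let $\eta$ be a skew $C^1$ kernel satisfying Condition C.*

(i) *For each $x\in S$ there is a closed complemented subspace $D(x)$ of $X$ such that*
$$K(x)=\{v\in D(x):[x,x+v]\subseteq S\}.$$

(ii) *If $\eta(x,z)=0$, then $K(z)=K(x)$, and for every $v\in K(x)$,*
$$\eta(z+v,x)=v,\qquad\eta(z+v,x+v)=0.$$

*Proof* Put $p=p_x$. By skewness, $\eta(y,x)=y-p(y)$. Since $p\circ p=p$, the operator $P_z=I-\nabla p(z)$ is a bounded projection for each $z\in Z(x)$. We claim that, for $z\in Z(x)$ and $z+v\in S$,
$$p(z+v)=z\iff P_zv=v\ \text{ and }\ [z,z+v]\subseteq S.\tag{4.2}$$
If $p(z+v)=z$, then the segment lies in $S$ and $p$ is constant on it, so $\nabla p(z)v=0$.

Conversely, assume the right side of (4.2). For small $t>0$, put
$$z_t=p(z+tv),\qquad v_t=(z+tv-z_t)/t.$$
Then $z_t\to z$ and $v_t\to P_zv=v$ as $t\downarrow0$. Since $S$ is open, $[z_t,z_t+v_t]\subseteq S$ for small $t$. We have $p(z_t+tv_t)=z_t$, so Lemma 2.3 gives $p(z_t+v_t)=z_t$. Letting $t\downarrow0$ proves (4.2).

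Taking $z=x$ in (4.2) and using Lemma 2.1(ii), we obtain (i) with $D(x)=P_xX$.

The mapping $y\mapsto y-p(y)$ takes its values in $K(x)\subseteq D(x)$. Hence $P_zX\subseteq D(x)$ for each $z\in Z(x)$. The restrictions of $I-P_z$ to $D(x)$ are therefore projections of $D(x)$. They depend continuously on $z$ in the operator norm, and the one for $z=x$ is zero. A nonzero projection has norm at least $1$, and $Z(x)=p(S)$ is connected. So all these restrictions are zero, that is, $P_zX=D(x)$. By (4.2),
$$\eta(z+v,x)=v\qquad\text{whenever }z\in Z(x),\ v\in D(x),\ [z,z+v]\subseteq S.\tag{4.3}$$

For such $v$ we have $-v=\eta(x,z+v)\in K(z+v)$, and so $v\in K(z)\subseteq D(z)$. Applying this to small vectors gives $D(x)\subseteq D(z)$. Since $x\in Z(z)$, we may exchange $x$ and $z$, and therefore $D(x)=D(z)$.

Now (4.3) applies to every $v\in K(z)$ and shows that $v\in K(x)$. By symmetry, $K(z)=K(x)$. Finally, (4.3) and (2.2) with $\lambda=1$ give $\eta(z+v,x+v)=0$. □

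**Theorem 4.1** *Let $S$ be a connected open subset of a Banach space $X$, and let $\eta$ be a skew $C^1$ kernel on $S$ satisfying Condition C. Fix $a\in S$, and put $\rho(y)=a+\eta(y,a)$ and $M=\rho(S)$.*

(i) *The set $M$ is convex and relatively open in $a+V$, for some closed complemented subspace $V$, and $\rho$ is a shear of $S$ onto $M$.*

(ii) *There is a closed subspace $W$ such that $S+W=S$,*
$$\rho(x)-\rho(y)-\eta(x,y)\in W\qquad(x,y\in S),\tag{4.4}$$
*and every continuous $\varphi:S\to R$ satisfying Condition A has the invariance*
$$\varphi(y+w)=\varphi(y)=\varphi(\rho(y))\qquad(y\in S,\ w\in W).\tag{4.5}$$

(iii) *A continuous $\varphi:S\to R$ is preinvex for $\eta$ if and only if it satisfies (4.5) and is convex on $M$.*

*Proof* After a translation we may assume that $a=0$. Then $M=K(0)$, and we put $V=D(0)$. Let $\mathcal A$ be the family of continuous functions satisfying Condition A.

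*Step 1: translations between classes.* Call two points of $S$ equivalent if they are joined by a finite chain $y_0,\dots,y_m$ with $y_{j+1}-y_j\in K(y_j)$. By Lemma 2.1(ii) this is an equivalence relation. Let $O(y)$ be the class of $y$.

Put $N(y)=Z(y)-y$. By Lemma 4.1(ii), $N(y)\subseteq N(y+v)$ for $v\in K(y)$. Equality holds because $-v\in K(y+v)$. Thus $N$ is constant on each class.

Say that a vector $e$ *carries* a class $O$ to a class $O'$ if $O+e=O'$ and $\varphi(y+e)=\varphi(y)$ for all $y\in O$ and $\varphi\in\mathcal A$. Such translations can be composed and inverted.

We claim that each $e\in N(y)$ carries $O(y)$ to $O(y+e)$. Indeed, let $y'\in O(y)$. Then $e\in N(y')$, so $K(y'+e)=K(y')$ by Lemma 4.1(ii), and $\varphi(y'+e)=\varphi(y')$ by Lemma 2.1(iii). In particular, the translate by $e$ of a chain starting at $y$ is a chain. Hence $O(y)+e\subseteq O(y+e)$. The reverse inclusion follows from $-e\in N(y+e)$.

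*Step 2: translations of the whole set.* Given $x,y\in S$, the point $z=p_x(y)$ lies in $O(y)$, and $\eta(z,x)=0$. By Step 1, the vector
$$e(x,y)=x-z=x-y-\eta(x,y)$$
carries $O(y)$ to $O(x)$. Therefore
$$\tau(x,y):=e(y,0)+e(x,y)-e(x,0)=\rho(x)-\rho(y)-\eta(x,y)$$
carries $O(0)$ to itself. For any $b\in S$, the successive translations by $-e(b,0)$, $\tau(x,y)$ and $e(b,0)$ show that $\tau(x,y)$ also carries $O(b)$ to itself. So $\tau$ takes its values in the additive group
$$G=\{t\in X:S+t=S\ \text{ and }\ \varphi(\cdot+t)=\varphi\text{ for all }\varphi\in\mathcal A\}.$$

*Step 3: proof of (ii).* The group $G$ is closed. Indeed, let $t_j\in G$, $t_j\to t$ and $y\in S$. For large $j$ we have $y+t-t_j\in S$. Hence $y+t\in S$, and $\varphi(y+t)=\varphi(y+t-t_j)\to\varphi(y)$. The same argument applies to $-t$.

It follows that $W=\{w\in X:sw\in G\text{ for all }s\in R\}$ is a closed linear subspace. If $\gamma$ is a differentiable curve in $G$ defined near $0$, then
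$$s\gamma'(0)=\lim_{j\to\infty}j\big(\gamma(s/j)-\gamma(0)\big)\in G\qquad(s\in R),$$
where $j$ runs through the positive integers. Thus $\gamma'(0)\in W$.

Consequently the composition of $\tau$ with the quotient map $X\to X/W$ has zero derivative on the connected open set $S\times S$. Since $\tau(0,0)=0$, we obtain (4.4). The relation $S+W=S$ and the first equality in (4.5) hold because $W\subseteq G$. The second equality holds by Lemma 2.1(iii), because $\rho(y)=p_y(0)\in Z(y)$.

*Step 4: proof of (i).* By Lemma 4.1(i), $M=\{v\in V:[0,v]\subseteq S\}$. This set is open in $V$ and star-shaped about $0$. By Lemma 2.1(ii), $\rho$ fixes its points.

Let $x,y\in M$ and $\lambda\in[0,1]$. By (4.4),
$$y+\lambda(x-y)\in y+\lambda\eta(x,y)+W\subseteq S.$$
Applying this to $sx$ and $sy$ for $s\in[0,1]$ shows that $[0,y+\lambda(x-y)]\subseteq S$. Hence $M$ is convex.

Next let $y\in S$ and $k\in M$. The point $z=y-\rho(y)=p_0(y)$ lies in $Z(0)$. Lemma 4.1(ii) gives $z+k\in S$ and $\rho(z+k)=k$. So $\rho$ is a shear.

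*Step 5: proof of (iii).* A continuous preinvex function lies in $\mathcal A$, and so satisfies (4.5). For any $\varphi$ satisfying (4.5), relations (4.4) and (4.1) give
$$\varphi(y+\lambda\eta(x,y))=\varphi\big(y+\lambda(\rho(x)-\rho(y))\big)=\varphi\big((1-\lambda)\rho(y)+\lambda\rho(x)\big).$$
Since $\varphi=\varphi\circ\rho$ and $\rho(S)=M$, preinvexity of $\varphi$ is equivalent to its convexity on $M$. □

**Corollary 4.1** *Let $X$ be a Banach space. A continuous mapping $f:X\to R^l$ is preinvex for some skew $C^1$ kernel satisfying Condition C if and only if*
$$f(u+v)=g(v+h(u))\qquad(u\in U,\ v\in V)\tag{4.6}$$
*for some topological direct sum $X=U\oplus V$, some $C^1$ mapping $h:U\to V$ and some continuous convex $g:V\to R^l$.*

*Proof* For necessity, apply Theorem 4.1 with $a=0$. Here $M=V$ by Lemma 4.1(i), and $\rho(y+v)=\rho(y)+v$ for $v\in V$. Take a closed complement $U$ of $V$, and put $h=\rho|_U$ and $g=f|_V$.

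For sufficiency, we may translate $g$ so that $h(0)=0$. Then $\rho(u+v)=v+h(u)$ is a shear onto $V$, and (4.1) applies. □

The shear transforms the inequalities as well as the objective.

**Theorem 4.2** *Let $S$ be a connected open subset of an Asplund space, and let $\eta$ be a skew $C^1$ kernel satisfying Condition C. Let $f_1,\dots,f_l$ be locally Lipschitz and invex for $\eta$. With $\rho$, $M$ and $V$ as in Theorem 4.1, put $g=f|_M$. Then $g$ is convex and $f=g\circ\rho$.*

*Moreover, $\bar x\in S$ solves (MVVLIP), (SVVLIP), (WMVVLIP) or (WSVVLIP) if and only if $\rho(\bar x)$ solves the corresponding ordinary vector variational inequality for $g$ on $M$, with subdifferentials taken in $V^*$. The same correspondence holds for efficient and for weak efficient solutions.*

*Proof* The first assertion follows from Lemma 2.2 and Theorem 4.1. It implies the last one, since $\rho(S)=M$.

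Assume that $a=0$, and regard $\rho$ as a mapping into $V$. Since $\rho(y+v)=\rho(y)+v$ for small $v\in V$, the operator $\nabla\rho(y):X\to V$ is the identity on $V$. In particular it is surjective. The chain rule for a strictly differentiable inner mapping with surjective derivative [10, Proposition 1.112] states that
$$\partial f_i(y)=\{\zeta\circ\nabla\rho(y):\zeta\in\partial g_i(\rho(y))\}.$$
Hence $\xi\mapsto\xi|_V$ is a bijection from $\partial f_i(y)$ onto $\partial g_i(\rho(y))$.

By (4.5), every Fréchet subgradient of $f_i$ vanishes on $W$, and therefore so does every limiting subgradient. For any limiting subgradient $\xi$ of $f_i$, at any point, (4.4) now gives
$$\langle\xi,\eta(y,\bar x)\rangle=\langle\xi|_V,\rho(y)-\rho(\bar x)\rangle.$$
As $y$ runs through $S$, the point $\rho(y)$ runs through $M$. The four equivalences follow. □

**Remark 4.1** For $C^1$ kernels on connected sets, Theorems 3.1, 4.1 and 4.2 of [3] thus follow from their convex special cases. In particular, lower regularity and Condition A need not be assumed in [3, Theorem 3.1] for these kernels.

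We finish with three examples. The first shows why the subspace $W$ is needed.

**Example 4.1** On $R^2\times R$, put
$$\eta\big((u,t),(u',t')\big)=\big(u-u',\ \det(u',u)\big).$$
This kernel is smooth and skew, and substitution verifies Condition C. Its segments are the horizontal segments of the Heisenberg group. It is not of the form $\rho(x)-\rho(y)$, because for $x=(u,t)$ and $y=(u',t')$ we have $\eta(x,y)+\eta(y,0)-\eta(x,0)=(0,\det(u',u))$.

**Example 4.2** Skewness cannot be omitted from Corollary 4.1. On $R^2$, let
$$f(x)=e^{x_1}x_2,\qquad\eta(x,y)=\big(0,\,e^{-y_1}(f(x)-f(y))\big).$$
Then $f(y+\lambda\eta(x,y))=(1-\lambda)f(y)+\lambda f(x)$. So the smooth kernel $\eta$ satisfies Condition C, and $f$ is preinvex.

Suppose that (4.6) holds. Since $f$ is not convex, $V$ is a line, and the restrictions of $f$ to the lines parallel to $V$ are translates of one convex function. If $V$ is vertical, this fails because the slopes $e^{x_1}$ differ. If $V$ is spanned by $(1,\beta)$, it fails because $t\mapsto e^t(c+\beta t)$ is not convex for $c<-2\beta$.

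**Example 4.3** We construct a continuous skew kernel on $R^7$ satisfying Condition C, together with a preinvex quadratic mapping $f:R^7\to R^5$ that has no representation (4.6), even with $h$ arbitrary.

*Step 1: a retraction along tangent rays.* Regard $\mathbb C^2$ as a real Euclidean space with unit sphere $\mathbb S$. Put
$$q_\varepsilon(a,b)=ab+\varepsilon\bar a,\qquad J(a,b)=(ia,-ib).$$
Then $J$ is orthogonal, $J^2=-I$, and $\nabla q_0(c)Jc=0$.

For $c=(a,b)\in\mathbb S$, consider the equation $q_\varepsilon(c+\mu(\bar b,\bar a))=q_0(c)$ in the unknown $\mu\in\mathbb C$. At $\varepsilon=0$, $\mu=0$, its derivative in $\mu$ is the identity. The implicit function theorem and the compactness of $\mathbb S$ give a smooth family of mappings $\Phi_\varepsilon:\mathbb S\to\mathbb C^2$ with $\Phi_0(c)=c$ and $q_\varepsilon\circ\Phi_\varepsilon=q_0$.

For small $\varepsilon$, the mapping $\Phi_\varepsilon$ is $C^2$-close to the inclusion. It is therefore an embedding onto the boundary of a compact strictly convex body $\Delta$. The vector $e(c)=\nabla\Phi_\varepsilon(c)Jc$ is nonzero and tangent to $\partial\Delta$, and $\nabla q_\varepsilon(\Phi_\varepsilon(c))e(c)=0$. Define
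$$\Psi(c,r)=\Phi_\varepsilon(c)+re(c)\qquad(c\in\mathbb S,\ r\ge0).$$
This mapping is proper, and $\Psi(c,r)\notin\Delta$ for $r>0$ by strict convexity.

The Jacobian of $\Psi$ is a polynomial in $r$ of degree at most three. It vanishes at $r=0$, because $e(c)$ is tangent to $\partial\Delta$. Its coefficients are continuous in $(c,\varepsilon)$, and for $\varepsilon=0$ it equals $\pm r(1+r^2)$. So for small $\varepsilon$ it is nonzero for all $c$ and all $r>0$. Fix such an $\varepsilon>0$ and write $q=q_\varepsilon$.

On $\mathbb S\times(0,\infty)$, the mapping $\Psi$ is a proper local diffeomorphism into the simply connected set $\mathbb C^2\setminus\Delta$. It is thus a covering with connected domain, and so a bijection. Being proper, $\Psi$ is then a homeomorphism of $\mathbb S\times[0,\infty)$ onto $\mathbb C^2\setminus\operatorname{int}\Delta$.

Define $\pi(\Psi(c,r))=\Phi_\varepsilon(c)$, and $\pi(w)=w$ for $w\in\Delta$. Then $\pi$ is a continuous retraction of $\mathbb C^2$ onto $\Delta$, and
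$$\pi\big(\pi(w)+r(w-\pi(w))\big)=\pi(w)\quad(r\ge0),\qquad\nabla q(\pi(w))(w-\pi(w))=0.\tag{4.7}$$

*Step 2: the kernel.* For $z=(s,w)\in R\times\mathbb C^2$ with $w=(a,b)$, put $Q(z)=ab+\varepsilon s\bar a$. Let $B$ be the symmetric real-bilinear mapping with $B(z,z)=Q(z)$. Note that $2B((1,c),(0,w))=\nabla q(c)w$. Define
$$\theta(s,w)=s\,(1,\pi(w/s))\quad(s\ne0),\qquad\theta(0,w)=0.$$
The mapping $\theta$ is continuous, since $\Delta$ is bounded. It satisfies $\theta\circ\theta=\theta$ and $\theta(\lambda z)=\lambda\theta(z)$ for all real $\lambda$. By (4.7),
$$\theta(z-\lambda\theta(z))=(1-\lambda)\theta(z)\quad(0\le\lambda\le1),\qquad B(\theta(z),z-\theta(z))=0.\tag{4.8}$$

Let $X=(R\times\mathbb C^2)\times\mathbb C$ and $F(z,t)=t+Q(z)$. For $x=(z,t)$ and $y=(z',t')$, put $v=\theta(z-z')$ and
$$\eta(x,y)=\big(v,\ F(x)-F(y)-Q(z'+v)+Q(z')\big).$$
Thus $\eta(x,y)$ is the unique vector with first block $v$ for which $F(y+\eta(x,y))=F(x)$.

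Let $y_\lambda=y+\lambda\eta(x,y)$. The first blocks of $\eta(y,y_\lambda)$ and $\eta(x,y_\lambda)$ are $-\lambda v$ and $(1-\lambda)v$. The uniqueness just noted then gives (2.1) and (2.2). Moreover, by (4.8),
$$\eta(x,y)+\eta(y,x)=\big(0,\,2B(v,z-z'-v)\big)=0.$$
So $\eta$ is a continuous skew kernel satisfying Condition C.

*Step 3: the objective.* Let $m=\max_\Delta|q|$, and let $f$ have the five components
$$s,\qquad ms^2\pm\operatorname{Re}F,\qquad ms^2\pm\operatorname{Im}F.$$
We have $f(y_1)=f(x)$. Also $|Q(v)|\le m\sigma^2$, where $\sigma$ is the first coordinate of $v$. Hence each component of $f(y_\lambda)$ is a convex polynomial in $\lambda$. Thus $f$ is preinvex and, being differentiable, has invex components.

Suppose that (4.6) holds. We may assume that $h(0)=0$. With $\rho(u+v)=v+h(u)$, the mapping $f$ is convex on $V$, and $f(x+v)=f(\rho(x)+v)$ for all $x\in X$ and $v\in V$. The same identity holds for $s$ and for $F$, since they are determined by $f$. Regarding $Q$ and $B$ as defined on $X$ and comparing the terms linear in $v$, we obtain
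$$B(x-\rho(x),v)=0\qquad(x\in X,\ v\in V).$$

Let $s(x)=0$ and $k=\rho(x)$, so that $s(k)=0$. The four quadratic forms $ms^2\pm\operatorname{Re}Q$ and $ms^2\pm\operatorname{Im}Q$ are nonnegative on $V$, so they all vanish at $k$. The Cauchy–Schwarz inequality then gives $B(k,v)=0$ for $v\in V$. Hence $B(x,v)=0$ whenever $s(x)=0$ and $v\in V$.

Since $s\circ\rho=s$, the space $V$ contains a vector $((1,c),t)$. It follows that $\nabla q(c)=0$. But for $c=(a,b)$,
$$\nabla q(c)(\alpha,\beta)=b\alpha+a\beta+\varepsilon\bar\alpha,$$
and this mapping has a nonzero antilinear part. The contradiction shows that $f$ has no representation (4.6).

**Remark 4.2** Three cases are not decided here: whether Theorem 3.1 holds for merely continuous kernels in infinite dimensions; whether Corollary 3.1(c) extends to discontinuous skew kernels on proper convex open subsets of $R^n$ when $E$ is compact; and whether locally Lipschitz skew kernels admit a normal form like (4.6) with $h$ locally Lipschitz.

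## References

1. Al-Homidan, S., Ansari, Q.H.: Generalized Minty vector variational-like inequalities and vector optimization problems. J. Optim. Theory Appl. **144**, 1–11 (2010)
2. Ben-Israel, A., Mond, B.: What is invexity? J. Austral. Math. Soc. Ser. B **28**, 1–9 (1986)
3. Chen, B., Huang, N.-J.: Vector variational-like inequalities and vector optimization problems in Asplund spaces. Optim. Lett. **6**, 1513–1525 (2012)
4. Craven, B.D.: Invex functions and constrained local minima. Bull. Austral. Math. Soc. **24**, 357–366 (1981)
5. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
6. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, Chichester (1980)
7. Giannessi, F.: On Minty variational principle. In: New Trends in Mathematical Programming. Kluwer, Dordrecht (1998)
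8. Hanson, M.A.: On sufficiency of the Kuhn–Tucker conditions. J. Math. Anal. Appl. **80**, 545–550 (1981)
9. Mohan, S.R., Neogy, S.K.: On invex sets and preinvex functions. J. Math. Anal. Appl. **189**, 901–908 (1995)
10. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
11. Nishioka, A.: Revisiting invex functions: explicit kernel constructions and characterizations. arXiv:2510.05523 (2025)
12. Vlasov, L.P.: Approximative properties of sets in normed linear spaces. Russian Math. Surveys **28**(6), 1–66 (1973)
13. Yang, X.M., Yang, X.Q.: Vector variational-like inequality with pseudoinvexity. Optimization **55**, 157–170 (2006)
14. Yang, X.M., Yang, X.Q., Teo, K.L.: Generalized invexity and generalized invariant monotonicity. J. Optim. Theory Appl. **117**, 607–625 (2003)
15. Yang, X.M., Yang, X.Q., Teo, K.L.: Criteria for generalized invex monotonicities. Eur. J. Oper. Res. **164**, 115–119 (2005)
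16. Zălinescu, C.: A critical view on invexity. J. Optim. Theory Appl. **162**, 695–704 (2014)
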